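# How Fair Can Efficient Matching Be? Kemeny Lower Bounds for Justified Envy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamdan (2026a) shows that, under identical and uniformly distributed preferences, the Kemeny ranking of priorities minimizes expected justified envy among serial dictatorships. This paper bounds what can be gained by using any other Pareto efficient mechanism, even one that observes true preferences. Consider $n$ agents and $n$ acceptable unit-capacity objects with arbitrary strict priorities. First, almost every common preference ranking can be perturbed so that the Kemeny order is within $o(n^2)$ justified envy cases of the fairest efficient matching. The perturbation depends on the priorities and moves each object by $o(n)$ places. Second, in the worst case over preferences, no efficient mechanism improves on the Kemeny order by more than a universal constant factor and an additive $O(n)$. The factor cannot be less than two, and the additive term cannot be removed.

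**Keywords:** Serial dictatorship, justified envy, Pareto efficiency, Kemeny's rule, lower bounds.

**JEL Codes:** C78, D47, D61, D71.

## 1 Introduction

A planner who allocates objects efficiently must sometimes violate priorities (Roth, 1982; Abdulkadiroğlu and Sönmez, 2003). How many violations are unavoidable depends on the priorities themselves. If all objects rank the agents in the same way, serial dictatorship (SD) avoids every violation. If the rankings differ, one would like a measure of their disagreement that says how much justified envy the planner must accept.

Hamdan (2026a) provides such a measure for a planner who fixes a serial order in advance. When agents share a uniformly random preference ranking, the expected number of justified envy cases under an order equals its average Kendall distance from the priorities. I call this quantity the order's *Kemeny score*. The best order is the ranking of Kemeny (1959), and I call the resulting mechanism *Kemeny SD*.

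This leaves open whether the Kemeny score is a cost of efficiency or only a cost of fixing the order. At first sight it is the latter. With identical preferences, the planner can go down the common ranking and give each object to its highest-priority remaining agent. The outcome is efficient and has no justified envy, while the Kemeny score may be of order $n^2$.

The first result shows that this improvement is fragile. For any priorities, almost every common ranking has a small perturbation, tailored to those priorities, at which *every* serial order produces its own Kemeny score up to $o(n^2)$ (Theorem 1). Every efficient matching is the outcome of some serial order. At these preferences, therefore, no efficient matching is appreciably fairer than Kemeny SD. The argument makes no use of incentives.

I then take up the worst-case criterion that Hamdan (2026a) proposes as an open question. The best serial order under this criterion can be read off the dual of an assignment problem, and the Kemeny order is within a factor of three of it (Proposition 1). The second main result extends the comparison to all efficient mechanisms. For every priority profile, the worst case of Kemeny SD is at most a universal constant times that of any efficient mechanism, plus $O(n)$ (Theorem 2). This bound remains informative when the priorities nearly agree and the $o(n^2)$ error of Theorem 1 is too coarse. Examples show that both the factor and the additive term are needed.

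All results concern balanced markets with unit capacities and strict priorities, in which every object is acceptable.

**Related Literature.** The closest work is Hamdan (2026a), which compares fixed serial orders with one another. Ergin (2002) characterizes the priorities under which deferred acceptance is always efficient. Theorem 2 is an approximate counterpart for arbitrary priorities: it determines the size of the conflict between efficiency and fairness, up to a constant factor and $O(n)$. Hamdan (2026b) shows that efficiency can force a single very severe violation under suitably chosen priorities. Here the priorities are given and violations are counted.

Several other comparisons restrict the mechanism. Abdulkadiroğlu et al. (2020) prove that top trading cycles is minimal, by inclusion of justified envy, among efficient strategyproof one-to-one mechanisms. Doğan and Ehlers (2021) study improvements over deferred acceptance. Che and Tercieux (2026) show that top trading cycles has asymptotically the same incidence of justified envy as random SD when preferences and priorities are independent and uniform. Kuwahara and Sugano (2026) find the minimax number of blocking pairs under group strategyproofness for both sides, taking the worst case over both sides' rankings. The lower bounds below hold for each priority profile and assume only efficiency.

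Some tools are borrowed. Lemma 1 is a one-sided form of the regularity lemmas of Frieze and Kannan (1999) and Alon et al. (2000). The path used in the proof of Theorem 1 is in the spirit of the cutoff path of Leshno and Lo (2021). Dwork et al. (2001) use a different assignment problem, between candidates and positions, to aggregate rankings.

**Outline.** Section 2 sets out the model and Section 3 gives three examples. Section 4 states the results and proves Theorem 1. Section 5 discusses their scope. The remaining proofs are in the Appendix.

## 2 Model

There is a set $I$ of $n\ge2$ agents and a set $S$ of $n$ objects. Agent $i$ has a strict preference $P_i$ over $S$, and object $s$ has a strict priority ranking $\succ_s$ over $I$. Write $r_s(i)$ for the rank of $i$ at $s$, with rank $1$ the highest. A matching is a bijection $\mu:I\to S$. A *case of justified envy* is a pair of agents $(j,i)$ with $\mu(i)\,P_j\,\mu(j)$ and $j\succ_{\mu(i)}i$.

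Under a serial order $\rho$, agents $\rho(1),\dots,\rho(n)$ successively take their favorite remaining objects. Let $N(\rho,P)$ be the resulting number of justified envy cases. A matching is Pareto efficient if and only if it is the outcome of some serial order (Abdulkadiroğlu and Sönmez, 1998).

Fix the priorities. Let $\mathcal K$ denote the Kendall distance, which counts the pairs that two rankings order differently. Define

$$K(\rho)=\frac1n\sum_{s}\mathcal K(\rho,\succ_s),\qquad W(\rho)=\max_P N(\rho,P),\qquad W^*=\min_\rho W(\rho),$$

and let $\rho^K$ be any minimizer of the Kemeny score $K$. The benchmark for general mechanisms is

$$V=\max_P\min_\rho N(\rho,P).$$

By the characterization of efficiency, $V$ is the best worst-case guarantee of any efficient mechanism, even one that observes $P$. Randomizing over efficient matchings cannot improve on it. Clearly $V\le W^*$.

Finally, let

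$$J(\rho,\mu)=\#\{(t,u):t<u,\ \rho(u)\succ_{\mu(\rho(t))}\rho(t)\}.$$

An agent in SD can envy only earlier agents, so $N(\rho,P)\le J(\rho,\mu)$ when $\mu$ is the outcome. Equality holds for identical preferences, and every $\mu$ arises from exactly one common ranking. Thus $W(\rho)$ is the maximum of $J(\rho,\mu)$ over $\mu$, and $K(\rho)$ is its average. The latter is the identity behind Theorem 1 of Hamdan (2026a). Since only $t-1$ agents precede $\rho(t)$, we also have

$$J(\rho,\mu)\ \ge\ \sum_i r_{\mu(i)}(i)-\frac{n(n+1)}2. \tag{1}$$

## 3 Examples

In these examples $I=\{1,\dots,n\}$, $S=\{s_1,\dots,s_n\}$, and $n$ is even.

**Example 1 (Opposed Priorities).** Half of the objects rank the agents by index, and the other half rank them in reverse.

Every order has $K(\rho)=n(n-1)/4$. Yet whenever preferences are identical, some efficient matching has no justified envy. The optimality of Kemeny SD therefore cannot extend to all efficient mechanisms without some change in preferences. Theorem 1 shows that after a small change, every efficient matching has $n^2/4+o(n^2)$ cases.

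**Example 2 (Local Disagreement).** All objects rank the agents by index, except that for odd $i$, object $s_i$ swaps agents $i$ and $i+1$.

Applying (1) to $\mu(i)=s_i$ gives $W^*\ge n/2$. However, $V=0$. Serve the pairs $\{1,2\},\{3,4\},\dots$ in turn. When the two members of a pair have the same favorite remaining object, let the one with higher priority for it choose first. The outcome has no justified envy. Any comparison between $W^*$ and $V$ thus needs an additive term of order $n$.

**Example 3 (Private Disadvantages).** Fix $k\le n/2$. All objects rank the agents by index, except that for $i\le k$, object $s_i$ moves agent $i$ to the bottom.

Now (1) gives $W^*\ge kn-k(k+1)/2$. A planner who sees preferences can do about twice as well. Say that a remaining agent $i\le k$ is *waiting* if his favorite remaining object is $s_i$. In the first $n/2$ steps, select the lowest-indexed remaining agent who is not waiting. One exists because more than $k$ agents remain. After that, select the lowest-indexed remaining agent.

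Suppose $j$ has justified envy toward $i$. There are two possibilities.

- Agent $i\le k$ received $s_i$. He then chose after step $n/2$. Charge the case to $i$.
- Otherwise $j<i$, so $j$ was waiting when $i$ chose in one of the first $n/2$ steps. Since $j$ envies $i$, he did not receive $s_j$. Charge the case to $j$.

No agent is charged in both ways, and each of the first $k$ agents is charged at most $n/2$ times. Hence $V\le kn/2$. Taking $k=\lceil\sqrt n\rceil$ shows that a bound $W^*\le C_1V+C_2n$ valid for all priorities requires $C_1\ge2$.

## 4 Results

**Almost identical preferences.** The first result replaces an expectation over common rankings by a single preference profile that works for all orders at once.

**Theorem 1.** *For every $\varepsilon>0$ there is an $n_0$ such that the following holds for all $n\ge n_0$ and all priority profiles. For at least a $1-\varepsilon$ share of the rankings $Q$ of $S$, there is a preference profile $P$ such that:*

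1. *each object's position in each $P_i$ is within $\varepsilon n$ of its position in $Q$;*
2. *$|N(\rho,P)-K(\rho)|\le\varepsilon n^2$ for every serial order $\rho$.*

*In particular, at $P$ every Pareto efficient matching has at least $K(\rho^K)-\varepsilon n^2$ justified envy cases, while Kemeny SD has at most $K(\rho^K)+\varepsilon n^2$.*

A planner who sees $P$ can try to call on each agent just when he would take an object for which he has high priority. The construction prevents this in two ways. Agents of different types search through groups of objects in unrelated orders, so the planner cannot steer a type toward a class of objects. Within a group, agents of one type all seek objects at which they have a prescribed priority level, so the planner gains little by choosing among them.

The classes come from the following lemma. Fix an integer $h$ and call $\ell_s(i)=\lceil h\,r_s(i)/n\rceil$ the *level* of $i$ at $s$. Let $\chi(i,s)\in\mathbb R^h$ be the unit vector in coordinate $\ell_s(i)$. For a partition $\mathcal A$ of $S$, let $\chi^{\mathcal A}(i,s)$ be the average of $\chi(i,\cdot)$ over the part $a$ containing $s$, also written $\chi^{\mathcal A}(i,a)$. Call $\mathcal A$ *$\gamma$-regular* if

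$$\Big|\sum_{i\in I',\,s\in S'}\big(\chi_\ell(i,s)-\chi^{\mathcal A}_\ell(i,s)\big)\Big|\le\gamma n^2\qquad\text{for all } I'\subseteq I,\ S'\subseteq S \text{ and } \ell.$$

**Lemma 1.** *For every $\eta>0$ and $\gamma:\mathbb N\to(0,1)$ there is a $k_0$ with the following property. For any $n$ and any priorities, there are a partition $\mathcal A$ of $S$, with $k$ parts say, and a $\gamma(k)$-regular refinement $\mathcal B$ with at most $k_0$ parts, such that $\sum_{i,s}\|\chi^{\mathcal B}(i,s)-\chi^{\mathcal A}(i,s)\|_2^2\le\eta n^2$.*

*Proof of Theorem 1.* Fix $h\ge3$ and put $\delta=h^{-2}$. Constants in $O(\cdot)$ are absolute. Terms $o(\cdot)$ refer to $n\to\infty$ with $h$ fixed, and are uniform in the priorities and in $\rho$. It suffices to obtain displacements $O(n/h)$ and error $O(n^2/h)+o(n^2)$ for a $1-o(1)$ share of rankings.

*Step 1: Classes and types.* For each $k$, put $T=(h^2+1)^{hk}$. Choose a set $\mathcal X$ of $M=M(h,k)$ points in $(0,1)^{T+1}$, no two agreeing in any coordinate, such that the share of points in every axis-parallel box is within $1/(Th^4)$ of its volume. A slightly perturbed fine grid has this property.

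Apply Lemma 1 with $\eta=h^{-13}/4$ and $\gamma(k)=1/(2h^{10}k^2M^2)$. Write $\gamma=\gamma(k)$, and call the parts of $\mathcal A$ *classes*. By Cauchy–Schwarz,

$$\sum_{i,s}\|\chi^{\mathcal B}(i,s)-\chi^{\mathcal A}(i,s)\|_1\le h^{-6}n^2/2. \tag{2}$$

Class $a$ is *good* for $i$ if $\sum_{s\in a}\|\chi^{\mathcal B}(i,s)-\chi^{\mathcal A}(i,s)\|_1\le\delta^2|a|/2$. An agent is *exceptional* if more than $n/h$ objects lie in classes that are not good for him. By (2), at most $n/h$ agents are exceptional.

Each agent has a *type*, which is an array $\tau(a,\ell)$. For a non-exceptional agent $i$, let $\tau(a,\ell)$ be $\chi^{\mathcal A}_\ell(i,a)$ rounded down to a multiple of $\delta$ if $a$ is good for $i$, and $0$ otherwise. For an exceptional agent, let $\tau(a,\ell)=\mathbf 1[\ell=1]$. At most $T$ types occur, and each satisfies

$$\sum_\ell\tau(a,\ell)\le1\ \text{ for all } a,\qquad \sum_{a,\ell}\frac{|a|}n\,\tau(a,\ell)\ge1-\frac2h. \tag{3}$$

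Give each type $\tau$ its own coordinate $x_\tau$ of the points $x\in\mathcal X$, and reserve one further coordinate $x_0$.

*Step 2: Preferences.* Cut $Q$ into $h$ consecutive *tiers*, each of size $\lfloor n/h\rfloor$ or $\lceil n/h\rceil$. By Chebyshev's inequality, for a $1-o(1)$ share of rankings, every tier contains at least $|b|/h-n^{2/3}$ objects of every part $b\in\mathcal B$. Fix such a ranking.

For each tier $g$, class $a$ and point $x\in\mathcal X$, form a *cell* $(g,a,x)$. It contains $\max\{0,\lfloor(|b|/h-n^{2/3})/M\rfloor\}$ objects of tier $g$ from each part $b\subseteq a$ of $\mathcal B$. The cells can be chosen disjoint. A cell has size $|a|/(hM)-o(n)$ and contains at most a $1/(hM)$ share of each $b$.

For each type $\tau$ and class $a$, choose disjoint half-open subintervals of $[0,1]$ with lengths $\tau(a,1),\dots,\tau(a,h)$. Cell $(g,a,x)$ has *target* $\ell$ for $\tau$ if $x_0$ lies in the $\ell$-th interval. It may have no target. An agent $i$ of type $\tau$ ranks the objects as follows.

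- He ranks the tiers as $Q$ does.
- Within a tier, he first lists the cells that have a target for $\tau$, in increasing order of $x_\tau$, and then all other objects.
- Within each such cell, he first lists the objects at which his level equals the target.

Remaining ties are broken arbitrarily. No object moves by more than $n/h+1$ places.

Now fix any $\rho$, with outcome $\mu$. The tiers are exhausted one after another. Let $I_g$ be the set of agents matched in tier $g$, and $R_g$ the set matched in later tiers.

*Step 3: Few agents miss their target.* An agent *misses* if he takes an object from a cell that has a target for his type, and his level at that object is not the target.

Fix a cell $Z$ of class $a$ and put $c=|a|/(hM)$. Let $Z'$ consist of the last $\lceil\delta c\rceil$ objects taken from $Z$, or all of $Z$ if it is smaller. Over all cells, the sets $Z'$ contain at most $\delta n+o(n)$ objects.

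Let $I'$ be the set of non-exceptional agents with target $\ell$ in $Z$ who miss while taking an object of $Z\setminus Z'$. For $i\in I'$, all of $Z'$ was still available, so $\chi_\ell(i,s)=0$ on $Z'$. Since $\ell$ is a target, $a$ is good for $i$ and $\chi^{\mathcal A}_\ell(i,a)\ge\delta$. Moreover, $\chi^{\mathcal B}(i,\cdot)$ is constant on each $b$, and $Z$ contains at most a $1/(hM)$ share of $b$. Hence

$$\sum_{s\in Z'}\chi^{\mathcal B}_\ell(i,s)\ \ge\ \delta|Z'|-\sum_{s\in Z}\|\chi^{\mathcal B}(i,s)-\chi^{\mathcal A}(i,s)\|_1\ \ge\ \delta^2c/2.$$

Regularity gives $|I'|\,\delta^2c/2\le\gamma n^2$. As $|I'|\le c$, it follows that $|I'|\le n\sqrt{2\gamma}/\delta=n/(h^3kM)$. There are $h^2kM$ choices of cell and level. Adding the exceptional agents and the sets $Z'$, at most $O(n/h)+o(n)$ agents miss.

*Step 4: Each type takes a representative sample.* Fix a tier $g$. I claim that there are numbers $v_\tau\ge0$, with $1-2/h\le\sum_\tau v_\tau\le1$, such that for all $\tau,a,\ell$, agents of type $\tau$ take at least

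$$v_\tau\,\tau(a,\ell)\frac{|a|}{h}-\frac{|a|}{Th^3}-o(n) \tag{4}$$

objects from the cells of tier $g$ and class $a$ that have target $\ell$ for $\tau$.

Track the tier with a vector $u=(u_\tau)$ that starts at zero. Just before an agent of type $\tau$ chooses, raise $u_\tau$ continuously. If he chooses from a cell with a target for $\tau$, raise it to that cell's $x_\tau$. Otherwise raise it to $1$. When the tier is exhausted, raise all coordinates to $1$. The path is nondecreasing, and two statements hold for the cells of this tier at every moment:

- a cell with a target for $\tau$ and with $x_\tau<u_\tau$ is empty;
- no agent of type $\tau$ has chosen from a cell with $x_\tau>u_\tau$.

The product $y=\prod_\tau(1-u_\tau)$ falls continuously from $1$ to $0$. For $e=2,\dots,h^2$, let $u'$ and $u''$ be the points at which it first equals $y'=e/h^2$ and $y''=(e-1)/h^2$. Define the boxes

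$$B_{\tau,e}=\{x:\ u'_\tau<x_\tau<u''_\tau,\ \text{ and } x_{\tau'}>u''_{\tau'}\text{ for all }\tau'\ne\tau\}.$$

These boxes are pairwise disjoint over all $(\tau,e)$. When the path reaches $u''$, a cell with $x\in B_{\tau,e}$ and a target for $\tau$ is empty, and no other type has chosen from it. It was therefore taken entirely by type $\tau$.

With $\alpha_\tau=(1-u'_\tau)/(1-u''_\tau)$, the volumes satisfy

$$\sum_\tau\operatorname{vol}B_{\tau,e}=y''\sum_\tau(\alpha_\tau-1)\ \ge\ y''\ln\frac{y'}{y''}\ \ge\ y''\Big(1-\frac{y''}{y'}\Big)=\frac{1-1/e}{h^2}.$$

Put $v_\tau=\sum_e\operatorname{vol}B_{\tau,e}$. Then $1\ge\sum_\tau v_\tau\ge1-h^{-2}\sum_{e=1}^{h^2}1/e\ge1-2/h$. Now restrict $x_0$ to the interval for target $\ell$. The resulting boxes, fewer than $h^2$ in number, contain at least $M\big(v_\tau\tau(a,\ell)-1/(Th^2)\big)$ points of $\mathcal X$. Multiplying by the cell size gives (4).

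*Step 5: Comparison with random objects.* For each tier $g$, define three measures on triples $(\tau,a,\ell)$:

- $\nu_g$ counts the agents $i\in I_g$ of type $\tau$ with $\mu(i)\in a$ and $\ell_{\mu(i)}(i)=\ell$;
- $\bar\nu_g$ is the sum of $\frac{|a|}n\chi^{\mathcal A}_\ell(i,a)$ over the agents $i\in I_g$ of type $\tau$;
- $\nu^0_g=v_\tau\tau(a,\ell)|a|/h$, with the $v_\tau$ of that tier.

The first two have mass $|I_g|\le n/h+1$. By (3), the third has mass at least $(1-2/h)^2n/h$.

Steps 3 and 4 give $\sum_g\|(\nu_g^0-\nu_g)^+\|_1=O(n/h)+o(n)$. The same bound holds for $\bar\nu_g$. Indeed, summing (4) over $a$ and $\ell$ shows that $I_g$ contains at least $(1-2/h)v_\tau n/h-n/(Th^2)-o(n)$ agents of type $\tau$. Each non-exceptional one contributes at least $\tau(a,\ell)|a|/n$ to $\bar\nu_g(\tau,a,\ell)$, and there are at most $n/h$ exceptional agents over all tiers.

So both measures nearly dominate $\nu^0_g$ and have nearly its mass. It follows that

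$$\sum_g\|\nu_g-\bar\nu_g\|_1=O(n/h)+o(n). \tag{5}$$

*Step 6: Counting justified envy.* Let $\phi_g(s,\ell)=\#\{j\in R_g:\ell_s(j)<\ell\}$. An agent in $I_g$ is envied by all of $R_g$ and by nobody from an earlier tier. Tiers and levels have size $O(n/h)$, so

$$N(\rho,P)=\sum_g\sum_{i\in I_g}\phi_g\big(\mu(i),\ell_{\mu(i)}(i)\big)+O(n^2/h),$$

$$K(\rho)=\sum_g\sum_{i\in I_g}\frac1n\sum_s\phi_g\big(s,\ell_s(i)\big)+O(n^2/h).$$

For $s\in a$, replace $\phi_g(s,\ell)$ by $\psi_g(a,\ell)=\sum_{j\in R_g}\sum_{\ell'<\ell}\chi^{\mathcal A}_{\ell'}(j,a)$, which lies in $[0,n]$. The change is at most

$$D_g(s)=\sum_{\ell'}\Big|\sum_{j\in R_g}\big(\chi_{\ell'}(j,s)-\chi^{\mathcal A}_{\ell'}(j,s)\big)\Big|.$$

Apply the regularity of $\mathcal B$ separately to the objects with positive and negative discrepancy, and then use (2). This gives $\sum_sD_g(s)\le2h\gamma n^2+h^{-6}n^2/2\le n^2/h^2$. The replacement therefore changes each of the two expressions by $O(n^2/h)$.

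They become $\sum_g\sum_{\tau,a,\ell}\nu_g\psi_g$ and $\sum_g\sum_{\tau,a,\ell}\bar\nu_g\psi_g$. By (5), these differ by $O(n^2/h)+o(n^2)$. ∎

Theorem 1 can also be stated in expected terms. Draw $Q$ uniformly, use the profile $P$ above when it exists, and use identical preferences otherwise. This distribution is a small perturbation of Hamdan's baseline. Under it, Kemeny SD minimizes expected justified envy among all efficient mechanisms, up to $3\varepsilon n^2$.

**The worst-case serial order.** Suppose next that the planner fixes an order and evaluates it at the least favorable preferences. The best of the lower bounds in (1) turns out to be exact.

**Proposition 1.** *For every priority profile,*

$$W^*=\max_\mu\sum_i r_{\mu(i)}(i)-\frac{n(n+1)}2.$$

*An order attaining $W^*$ is obtained in polynomial time by sorting the agents by their optimal dual variables in this assignment problem. Moreover, $W(\rho^K)\le3W^*$.*

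**Arbitrary efficient mechanisms.** The quantity $V$ differs from $W^*$ only in that the order is chosen after the preferences. Examples 2 and 3 show that this can help. The next result limits the gain for every priority profile and every market size.

**Theorem 2.** *There is a universal constant $C$ such that, for every $n\ge2$ and every priority profile,*

$$V\le W^*\le W(\rho^K)\le C\,(V+n).$$

*In addition, $V\ge K(\rho^K)/20-Cn$.*

The proof starts from a common list of objects. On half of the list, each agent slightly promotes the objects for which his priority is low. At these preferences, an order with little justified envy must place agents close to their typical priority ranks, and must allocate objects close to their positions in the list. The other half of the list holds objects from the optimal assignment in Proposition 1. They are positioned so that the two requirements conflict.

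## 5 Discussion

Within this model, the justified envy of Kemeny SD largely reflects the disagreement among priorities. Other efficient mechanisms may do much better at particular preferences. Their advantage can be reduced to $o(n^2)$ near almost every common ranking, and in the worst case it is limited to a constant factor and $O(n)$.

**Relationship with incentives.** The lower bounds hold for a planner who knows the true preferences, while the upper bounds are attained by SD. Requiring strategyproofness of an efficient mechanism therefore costs at most a constant factor and $O(n)$ in worst-case justified envy. The same is true of requiring a fixed serial order.

**Computational considerations.** Proposition 1 and Theorem 2 give a polynomial-time estimate of $V$, up to a constant factor and $O(n)$, together with an order that attains the estimate. The planner does not need to compute a Kemeny ranking.

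**Open questions.** I have not determined the best factor in Theorem 2. For the comparison between $W^*$ and $V$, the proof gives $6\cdot10^4$ and Example 3 gives a lower bound of $2$. The threshold $n_0$ in Theorem 1 comes from a regularity argument and is extremely large, so a polynomial error rate would be of interest. Both constructions use the priorities to design preferences, and neither covers objects with several seats.

## 6 Appendix

**Proof of Lemma 1**

Define the energy of a partition $\mathcal A$ as $n^{-2}\sum_{i,s}\|\chi^{\mathcal A}(i,s)\|_2^2\in[0,1]$. By orthogonality, passing to a refinement $\mathcal A'$ raises the energy by $n^{-2}\sum_{i,s}\|\chi^{\mathcal A'}(i,s)-\chi^{\mathcal A}(i,s)\|_2^2$.

Suppose $I',S',\ell$ witness that $\mathcal A$ is not $\gamma$-regular. Split every part along $S'$ to obtain $\mathcal A'$. Then $\chi_\ell$ and $\chi_\ell^{\mathcal A'}$ have the same sum over $I'\times S'$. By Cauchy–Schwarz, the energy rises by more than $\gamma^2$. Hence every partition with $k$ parts has a $\gamma$-regular refinement with at most $k\,2^{1/\gamma^2}$ parts.

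Start with $\mathcal A_0=\{S\}$, and let $\mathcal A_{j+1}$ be such a refinement of $\mathcal A_j$ for the parameter $\gamma(|\mathcal A_j|)$. For some $j\le1/\eta$, the energy rises by at most $\eta$ from $\mathcal A_j$ to $\mathcal A_{j+1}$. Take these as $\mathcal A$ and $\mathcal B$. Their sizes are bounded in terms of $\eta$ and the function $\gamma$ alone. ∎

**Proof of Proposition 1**

The lower bound on $W^*$ is (1). By duality for the assignment problem, there are numbers $\theta_i$ and $b_s$ such that $\theta_i+b_s\ge r_s(i)$ for all $i,s$ and

$$\sum_i\theta_i+\sum_sb_s=\max_\mu\sum_ir_{\mu(i)}(i).$$

They can be computed in polynomial time (Kuhn, 1955). Let $\rho^*$ list the agents in nondecreasing order of $\theta$.

Fix $\mu$ and $t$. Put $i=\rho^*(t)$ and $s=\mu(i)$, and let $J_t$ count the later agents who outrank $i$ at $s$. These agents have rank at most $\theta_i+b_s$ at $s$. So do the first $t$ agents, because their values of $\theta$ are at most $\theta_i$. Ranks are distinct positive integers, so $t+J_t\le\theta_i+b_s$. Summing over $t$ gives the matching upper bound on $J(\rho^*,\mu)$.

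A pair of agents ordered alike by $\rho^K$ and $\rho^*$ contributes equally to $J(\rho^K,\mu)$ and $J(\rho^*,\mu)$. Any other pair contributes at most one. By the triangle inequality for $\mathcal K$,

$$W(\rho^K)\le W^*+\mathcal K(\rho^K,\rho^*)\le W^*+K(\rho^K)+K(\rho^*)\le3W^*.$$

The last step uses $K(\rho^K)\le K(\rho^*)\le W(\rho^*)$. ∎

**Proof of Theorem 2**

By Proposition 1, the first claim reduces to bounding $W^*$ by a constant times $V+n$. Notation in this proof is independent of the proof of Theorem 1. Put

$$m_i=\frac1n\sum_sr_s(i),\qquad f_i(z)=\frac1n\sum_s|r_s(i)-z|,\qquad F(\rho)=\sum_tf_{\rho(t)}(t).$$

Then $\sum_im_i=n(n+1)/2$ and $f_i(z)\ge|z-m_i|$. Let $\beta_i$ be the position of $i$ in a fixed order minimizing $F$. The triangle inequality gives, for every $\rho$,

$$\sum_t|t-\beta_{\rho(t)}|\le2F(\rho). \tag{6}$$

*Step 1: Reserving slots.* Let $\sigma$ be an optimal assignment in Proposition 1, and put $\omega_i=(r_{\sigma(i)}(i)-\beta_i)/100$. Then $\sum_i\omega_i=W^*/100$. To each agent with $\omega_i\ge2$, attach the *window* $[\beta_i+\omega_i,\beta_i+2\omega_i]$. It lies in $[1,n]$ and contains an even integer.

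These agents can be assigned even integers in their windows, with no integer used more than four times. Since windows are intervals, it suffices to check Hall's condition on runs $a,a+2,\dots,a+2k-2$ of even integers. A window whose even integers all belong to this run is contained in $(a-2,a+2k)$. Its agent then satisfies

$$a-2k-4<2(\beta_i+\omega_i)-(\beta_i+2\omega_i)=\beta_i<a+2k-4.$$

The $\beta_i$ are distinct integers, so fewer than $4k$ agents have such windows, as required.

For each even integer used, keep the assigned agent with the largest $\omega_i$. The resulting set $I^*$ has distinct reserved even integers, and $\sum_{i\in I^*}\omega_i\ge(W^*/100-2n)/4$.

*Step 2: Preferences.* Place the objects in slots $1,\dots,n$ uniformly at random. Call $i\in I^*$ *special* if $\sigma(i)$ lands in an even slot, which has probability at least $1/3$. With $\Omega=\sum_{i\text{ special}}\omega_i$, we have

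$$\mathbb E\,\Omega\ge(W^*/100-2n)/12. \tag{7}$$

Rearrange the objects in even slots so that, for each special $i$, object $\sigma(i)$ occupies his reserved slot. Odd slots are unchanged. Write $\pi(s)$ for the final slot of $s$, and $o_p$ for the object in slot $p$.

Put $\hat r_s(i)=r_s(i)$ if $\pi(s)$ is odd, or if $i$ is special and $s=\sigma(i)$. Otherwise put $\hat r_s(i)=\pi(s)$. Fix $\kappa=1/31$, $\lambda=\kappa/(1+\kappa)=1/32$ and $\eta=1/1000$. Agent $i$ ranks the objects in increasing order of the score

$$z_i(s)=\pi(s)+\kappa\big(\pi(s)-\hat r_s(i)\big),$$

breaking ties arbitrarily. For special $i$,

$$z_i(\sigma(i))\le\beta_i+2\omega_i-\tfrac{98}{31}\omega_i\le\beta_i-\omega_i. \tag{8}$$

In particular, every object in an even slot has score at most its slot, for every agent.

*Step 3: Two counting estimates.* I claim that there are random variables $Y_i\ge0$, with $\mathbb EY_i$ bounded by a universal constant, such that for all real $z\le n$ and all $u\in\{1,\dots,n\}$,

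$$\#\{s:z_i(s)<z\}\ \ge\ \big(1-\tfrac\lambda2\big)z+\tfrac\lambda2m_i-\eta f_i(z)-Y_i, \tag{9}$$

$$\#\{p\text{ odd}:\ r_{o_p}(i)\le p<u\}\ \ge\ \frac1{2n}\sum_s(u-r_s(i))^+-\eta f_i(u)-Y_i. \tag{10}$$

First let $z\le n$ be an integer. Even slots contribute at least $z/2-1$ to the count in (9). An odd slot $p$ contributes exactly when $p<w_p$, where $w_p=(1-\lambda)z+\lambda r_{o_p}(i)\le n$. Each $o_p$ with $p$ odd is uniform on $S$, so the expected contribution of the odd slots is at least $\big((1-\lambda)z+\lambda m_i-1\big)/2$.

This contribution is a deterministic number plus $X_1-X_2$. Here $X_1$ counts the odd slots with $z\le p<w_p$, and $X_2$ counts those with $w_p\le p<z$. Both have mean at most $f_i(z)$. Similarly, the count $X_3$ in (10) has mean at most $f_i(u)$ and at least $\frac1{2n}\sum_s(u-r_s(i))^+-\frac12$.

Proposition 1.1 of Chatterjee (2007) states the following. If $X=\sum_pa_{p,\xi(p)}$, with entries $a_{pq}\in[0,1]$ and $\xi$ a uniformly random permutation, then for $x>0$,

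$$\Pr(|X-\mathbb EX|\ge x)\le2\exp\Big(-\frac{x^2}{4\,\mathbb EX+2x}\Big).$$

Each of $X_1,X_2,X_3$ has this form. If $\mathbb EX\le f$ and $x\ge\eta f/2$, the bound is at most $2e^{-\eta x/10}$. Integrating gives

$$\mathbb E\big(|X-\mathbb EX|-\eta f/2\big)^+\le(20/\eta)\,e^{-\eta^2f/20}.$$

Let $Y_i$ be $3$ plus the sum of these positive parts, over the three counts and all admissible integer arguments, with $f=f_i(z)$ or $f_i(u)$. Since $f_i(z)\ge|z-m_i|$, the expectations sum to at most a universal constant. The added $3$ covers the constant losses above and the replacement of a real $z$ by $\lfloor z\rfloor$. This proves the claim. Put $Y=\sum_iY_i$.

*Step 4: Little justified envy forces a small $F$.* Fix a realization of the preferences and any order $\rho$, with outcome $\mu$. Write $N=N(\rho,P)$, $F=F(\rho)$ and $J=J(\rho,\mu)$. If agent $i=\rho(t)$ takes object $s$, define:

- $\pi_t=\pi(s)$, $c_t=\hat r_s(i)$ and $a_t=\min\{z_i(s),n\}-t$;
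- $h_t=(c_t-\pi_t)^+$ and $g_t=\min\{(\pi_t-c_t)^+,\,n-\pi_t\}$;
- $d_t$, the number of earlier agents whom $i$ does not envy;
- $J_t$, the number of later agents who outrank $i$ at $s$.

Let $H,G,D$ be the sums of $h_t,g_t,d_t$, and note that $\sum_tJ_t=J$. Put

$$A=\sum_t|a_t|,\qquad B=\sum_t(\pi_t-t)^+=\sum_t(t-\pi_t)^+,\qquad \Delta=\eta(F+A)+Y.$$

Every object with score below $t+a_t$ is held by an earlier agent whom $i$ envies, so there are at most $t-d_t$ such objects. Apply (9) at $z=t+a_t$ and use $f_i(z)\le f_i(t)+|a_t|$:

$$d_t+\big(1-\tfrac\lambda2\big)a_t\ \le\ \tfrac\lambda2(t-m_i)+\eta\big(f_i(t)+|a_t|\big)+Y_i. \tag{11}$$

The definition of the score gives

$$a_t-(\pi_t-t)=\min\{\kappa(\pi_t-c_t),\,n-\pi_t\}\ \ge\ \kappa(g_t-h_t). \tag{12}$$

Sum (11) and (12) over $t$. The terms $t-m_{\rho(t)}$ sum to zero, as do the terms $\pi_t-t$. Hence $\sum_ta_t\ge\kappa(G-H)$ and $D+(1-\lambda/2)\kappa(G-H)\le\Delta$. It follows that

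$$D\le\kappa H+\Delta,\qquad G\le H+32\Delta. \tag{13}$$

Summing (11) over the steps with $a_t>0$, and using $|t-m_i|\le f_i(t)$, gives $\sum_ta_t^+\le\lambda F+2\Delta$. By (12) and the identity $A=2\sum_ta_t^+-\sum_ta_t$,

$$B\le\lambda F+2\Delta+\kappa H,\qquad A\le2\lambda F+4\Delta+\kappa H. \tag{14}$$

A pair counted by $J$ is a case of justified envy unless the later agent does not envy the earlier one. So $J\le N+D$. If $c_t$ is the true rank, then $c_t\le t+J_t$. Otherwise $h_t=0$. In both cases $h_t\le J_t+(t-\pi_t)^+$, so $H\le J+B$.

Put $U=N+\lambda F+3\Delta$. Combining these bounds with (13) and (14) gives $J+B\le U+2\kappa(J+B)$. Therefore

$$H\le J+B\le1.1\,U,\qquad A\le3U. \tag{15}$$

Now count the pairs $(p,u)$ with $p$ odd and $r_{o_p}(\rho(u))\le p<u$. For each object $s$, the differences $u-r_s(\rho(u))$ sum to zero over $u$. Thus $\frac1n\sum_{u,s}\big(u-r_s(\rho(u))\big)^+=F/2$, and by (10) there are at least $F/4-\Delta$ such pairs.

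For an upper bound, fix an odd $p$ and let $t$ be the step at which $o_p$ is taken. Then $p=\pi_t$, and $c_t$ is a true rank. The admissible values of $u$ fall into three groups:

- at most $(t-\pi_t)^+$ have $p<u\le t$;
- at most $J_t$ have $u>t$ and rank smaller than $c_t$;
- the rest have $u>p$ and rank in $(c_t,p]$, so there are at most $g_t$ of them.

By (13) and (15),

$$F/4-\Delta\ \le\ B+J+G\ \le\ 2.2\,U+32\Delta.$$

Substituting the definition of $U$ yields $F\le13N+220\Delta$, and then $U\le1.5N+10\Delta$. Thus $F+A\le18N+250\Delta$. The definition of $\Delta$ now gives $\Delta\le0.024N+\frac43Y$. We conclude that, for every $\rho$,

$$F\le20N+300Y,\qquad U\le2N+14Y. \tag{16}$$

*Step 5: The special agents.* Let $i=\rho(t)$ be special. If $\sigma(i)$ is still available at step $t$, then $i$ takes an object with score at most $z_i(\sigma(i))$. By (8), $t+a_t\le\beta_i-\omega_i$, so

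$$\omega_i\le|\beta_i-t|+|a_t|.$$

Otherwise $\sigma(i)$ was taken at some step $t'<t$. Its slot is at least $\beta_i+\omega_i$, so

$$\omega_i\le|\beta_i-t|+(\pi_{t'}-t')^+.$$

Different special agents have different steps $t'$. Summing, and using (6), (15) and (16), gives

$$\Omega\ \le\ 2F+A+B\ \le\ 50N+700Y.$$

This holds for every $\rho$, and neither $\Omega$ nor $Y$ depends on $\rho$. For each realization, choose an order with $N\le V$. Then $\Omega\le50V+700Y$. Taking expectations and applying (7),

$$W^*\le6\cdot10^4\,V+O(n),$$

where the implied constant is universal. This proves the first claim.

Finally, the Kendall distance between two rankings is at most the sum of the absolute differences of their positions (Diaconis and Graham, 1977). So $K(\rho^K)\le K(\rho)\le F(\rho)$ for every $\rho$. By (16), $K(\rho^K)\le20V+300Y$ in every realization. Taking expectations proves the second claim. ∎
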